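# Learning to Predict Intransitive Games: Time and Memory Barriers for Multidimensional Elo

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating systems forecast matches between $n$ players as the matches arrive. Against the best Elo ratings in hindsight, a polynomial-time forecaster can keep its log-loss regret over $T$ matches at $O(n\log(nT))$ on every schedule. The same rate is statistically attainable against multidimensional Elo (mElo), the low-rank extension used for intransitive games. We show that it cannot be attained efficiently, even for the smallest mElo model and for outcomes that follow the model exactly. Under the planted clique conjecture, polynomial time forces regret $n^{2/3-\epsilon}T^{1/3}$ for every $\epsilon>0$ when $T=n^{1+\beta}$ and $0<\beta\le1$. Without any conjecture, near-linear memory forces regret $\tilde\Omega(n^{2/3}T^{1/3})$ for $T\le n^{5/2}$, and near-optimal regret requires $\tilde\Omega(n^{3/2})$ bits. A spectral forecaster matches the first bound on the family of team schedules for which we prove it. Both lower bounds extend to learning a ranking online from randomly flipped comparisons.

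## 1 Introduction

This paper asks whether an efficient forecaster can predict an intransitive game at the optimal statistical rate. The Elo system (Elo 1978) describes each player by one number, so it cannot express a cycle such as Rock-Paper-Scissors. Multidimensional Elo (Balduzzi et al. 2018) adds $2k$ features per player and a skew-symmetric interaction between them. Both models are usually fitted online by gradient steps, which need little time and memory.

For Elo, the prediction problem is well understood. It is online logistic regression, and regret $O(n\log(nT))$ is attainable in polynomial time (Foster et al. 2018). For mElo, a counting argument gives regret $O(nk\log(nT))$. The resulting forecaster, however, enumerates exponentially many models and keeps the win counts of all pairs.

The efficient alternatives fall short in two ways. Gradient descent faces a non-convex loss, and Tang, Wang, and Jin (2025) point out that it has no general guarantee for mElo. Convex relaxations do have guarantees when the features are bounded (Hazan, Kale, and Shalev-Shwartz 2012), but their regret bounds grow like $\sqrt{nT}$. Hardness of fitting the model does not explain this gap, because a forecaster only has to output probabilities.

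We show that a polynomial gap is unavoidable. Our construction, the *conveyor schedule*, places many independent search problems inside one rank-one matrix. Each problem involves many players but uses up only a few of them. The others serve as decoys and appear again in later problems. The total number of parameters therefore stays linear in $n$, while a forecaster with limited resources pays for each problem separately.

We make three contributions. Firstly, under the planted clique conjecture, we rule out polynomial-time regret $n^{2/3-\epsilon}T^{1/3}$. At $T=n^2$ this is essentially $n^{4/3}$, against a statistical rate of $O(n\log n)$. Secondly, we prove an unconditional trade-off between memory and regret. It covers every rating system that stores polylogarithmically many bits per player, whatever its update rule. Thirdly, we determine the polynomial-time exponent on the team schedules used in the first result. There, a forecaster that forgets everything after each team match is essentially optimal.

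## 2 Related Work

Tang, Wang, and Jin (2025) study rating systems through regret and observe that Elo often predicts better than mElo on sparse data. Hazan, Kale, and Shalev-Shwartz (2012) obtain efficient $\tilde O(\sqrt{nT})$ regret for matrices of bounded max-norm. They obtain the same rate for total orders, which is the online gambling problem of Abernethy (2010). Their matching lower bounds concern losses without curvature and do not apply to log loss or Brier loss. For those losses we know of no earlier lower bound, for the classes studied here, above the statistical one. Our statistical upper bound follows the sign-pattern counting of Srebro, Alon, and Jaakkola (2004).

In offline matrix completion, fast rates are efficiently attainable under uniform sampling (Koltchinskii, Lounici, and Tsybakov 2011). General sampling is studied by Cai and Zhou (2013) and by Chen, Xi, and Yu (2024). Hardt et al. (2014) prove conditional hardness for algorithms that must output a low-rank matrix. For noisy rankings, uniform sampling admits efficient near-optimal estimation (Mao, Weed, and Rigollet 2018). Lower bounds in restricted computational models are known for nonparametric ranking (Carpentier and Verzelen 2025) and for halfspaces with random label noise (Diakonikolas et al. 2023).

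The closest precedent for our time bound is Awasthi et al. (2015), from whom we take the idea of using an online learner to detect a planted clique. Their result concerns linear payoffs and large label sets, and one clique instance occupies the whole run. Assos, Brahmbhatt, and Hazan (2026) use a hypergraph version of the conjecture for tracking experts. In our setting, a single instance of the planted clique problem on $n$ players yields regret below $n$, so the difficulty is to reuse the players.

Our memory argument is a direct-sum version of the hide-and-seek bound of Shamir (2014). Like Braverman et al. (2016), it measures information under the hypothesis that nothing is hidden. The new ingredient in both lower bounds is the conveyor schedule.

## 3 Methodology

### 3.1 Background

At time $t$, the forecaster receives two distinct players $x_t,y_t\in[n]$ and announces a probability $p_t$ that $x_t$ wins. It then sees the outcome $o_t\in\{0,1\}$. It knows $n$ and an upper bound $T$ on the number of matches, but it does not know the future schedule.

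Write $\sigma(z)=1/(1+e^{-z})$. We consider three classes of models.

- **mElo$_{2k}$.** Player $x$ has a rating $r_x\in\mathbb R$ and features $c_x\in\mathbb R^{2k}$, and
$$P_{xy}=\sigma\big(r_x-r_y+c_x^\top\Omega c_y\big),\qquad \Omega=\sum_{i=1}^k\big(e_{2i-1}e_{2i}^\top-e_{2i}e_{2i-1}^\top\big).$$
The case $k=0$ is Elo.
- **Elo with luck.** For a fixed $\gamma\in(0,1/2)$, $P_{xy}=\gamma+(1-2\gamma)\sigma(r_x-r_y)$ (Jerdee and Newman 2024).
- **Noisy orders.** The players are totally ordered, and the higher one wins with probability $1-\gamma$ (Braverman and Mossel 2008).

With log loss $\ell(p,o)=-o\ln p-(1-o)\ln(1-p)$, the regret against a class is
$$R(T)=\sum_t\ell(p_t,o_t)-\inf_P\sum_t\ell(P_{x_ty_t},o_t).$$

We place no bound on the parameters. This costs nothing for Elo, since shrinking every gap between consecutive ratings to at most $\ln T$ increases the total loss by at most $1$. The polynomial-time bound of Foster et al. (2018) is logarithmic in the parameter norm, so it gives $O(n\log(nT))$.

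A *well-specified instance* consists of a model $P$ and a schedule of at most $T$ pairs, both fixed in advance. The outcomes are independent with means $p_t^*=P_{x_ty_t}$. The *error* of a forecaster is
$$\mathcal E=\mathbb E\sum_t(p_t-p_t^*)^2.$$
Pinsker's inequality gives $\mathbb E R(T)\ge2\mathcal E$. The expected regret under Brier loss $(p-o)^2$ is at least $\mathcal E$. It therefore suffices to bound $\mathcal E$ from below.

A *polynomial-time forecaster* is a randomized algorithm that runs in time $\mathrm{poly}(n,T)$. An *$S$-bit forecaster* keeps a state in $\{0,1\}^S$ between matches. Its forecast may be any function of the state, the time, the current pair and a read-only random string. Its next state may also depend on the outcome.

A *team match of size $m$* consists of all $m^2$ matches between two disjoint lists of $m$ players, played row by row. A *season of team size $m$* is a sequence of such team matches with arbitrary line-ups. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors.

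### 3.2 The Conveyor Schedule

The construction has the following parameters.

- $m$: the team size.
- $A=\lfloor n/(6m)\rfloor$: the number of blocks played in each stage.
- $B\le A$: the number of stages.
- $L$: the number of passes through each stage.
- $\mathcal D$: a distribution on pairs $(U,V)$ of subsets of $[m]$, each of size at most $K$, where $BK\le m$.
- $q_0<q_1$: two winning probabilities, with $\delta=q_1-q_0$.

We take $(q_0,q_1)=(1/2,3/4)$ for mElo and $(q_0,q_1)=(\gamma,1-\gamma)$ for the other two classes.

> **Algorithm 1: The conveyor process**
>
> 1. Form $A$ home groups and $A+B$ away groups of $2m$ players each.
> 2. For each stage $s=1,\dots,B$:
>    1. For each $a\in[A]$, form a *block* from the first $m$ unretired players of home group $a$ and the first $m$ unretired players of away group $a+s$.
>    2. For each block, draw $(U,V)\sim\mathcal D$ independently. Call the pairs in positions $U\times V$ *active*.
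>    3. Make $L$ passes. In each pass, play the team match of every block in order. The home player wins with probability $q_1$ on active pairs and $q_0$ on all others, independently.
>    4. In each block, retire the home players in positions $U$ and the away players in positions $V$.

The process plays $ABLm^2$ matches. Let $\bar p_t\in\{q_0,q_1\}$ be the probability used at time $t$, and let
$$\bar{\mathcal E}=\mathbb E\sum_t(p_t-\bar p_t)^2.$$
Later line-ups can reveal who retired, but by then all forecasts involving those players have been made.

### 3.3 The Restart Forecaster

Our upper bound treats each team match separately. It estimates a subspace from the completed rows and regresses the current row on that subspace. The regression step is the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

> **Algorithm 2: Restart forecaster for one team match**
>
> **Input:** team size $m$ and a bound $z_0$ on the absolute logits of played pairs.
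>
> For each row $u=1,\dots,m$:
>
> 1. Let $Y_{<u}$ be the matrix of outcomes in the earlier rows.
> 2. Let the columns of $F_u$ be its orthonormal right singular vectors with singular value above $\tau=5\sqrt m$. Let $\phi_v^\top$ be row $v$ of $\sqrt m\,F_u$.
> 3. For $v=1,\dots,m$, compute
> $$\hat p_{uv}=\phi_v^\top\Big(I+\sum_{w\le v}\phi_w\phi_w^\top\Big)^{-1}\sum_{w<v}Y_{uw}\phi_w,$$
> with $\hat p_{uv}=0$ if $F_u$ is empty. Announce this value clipped to $[\sigma(-z_0),\sigma(z_0)]$.

**Table 1.** Regret for fixed $k\ge1$ and $T=n^{1+\beta}$, where $0<\beta\le1$.

| Setting | Forecaster | Regret | Source |
|---|---|---|---|
| Elo | polynomial time | $O(n\log n)$ | Foster et al. (2018) |
| mElo | unrestricted | $O(n\log n)$ | Proposition 1 |
| mElo | polynomial time | $\ge n^{2/3-\epsilon}T^{1/3}$, under Assumption 1 | Theorem 1 |
| mElo | $\tilde O(n)$ bits | $\tilde\Omega(n^{2/3}T^{1/3})$ | Theorem 2 |
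| mElo, seasons as in Theorem 1 | Algorithm 2 | $\tilde O(n^{2/3}T^{1/3})$ | Theorem 3 |

## 4 Regret Analysis

The time bound uses the standard planted clique conjecture. The other results are unconditional. All proofs are in the Appendix.

**Assumption 1.** Fix $\eta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with error probability $o(1)$, between $G(N,1/2)$ and $G(N,1/2)$ with a clique planted on a uniformly random set of $\lceil N^{1/2-\eta}\rceil$ vertices.

We first record the statistical benchmark.

**Proposition 1.** For $k\ge1$, some forecaster has $R(T)=O(nk\log(nT))$ against mElo$_{2k}$ on every sequence of pairs and outcomes. The bound $O(n\log(nT))$ holds for Elo with luck and for noisy orders. These forecasters use $O(n^2\log T)$ bits.

The next lemma is the main structural step.

**Lemma 1.** Suppose $ABLm^2\le T$. For every forecaster, and for each of the classes mElo$_2$, Elo with luck and noisy orders, there is a well-specified instance with
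$$\mathcal E\ge\bar{\mathcal E}-\delta^2/16.$$
Its schedule is one that Algorithm 1 can produce. In the mElo$_2$ case, the home-against-away logit matrix has rank one and every $p_t^*$ lies in $[1/2,3/4]$.

Thus $AB$ independently drawn blocks fit inside one model. The next two lemmas give choices of $\mathcal D$ that make a typical block hard.

**Lemma 2.** Let $N,K\to\infty$, $m=\lfloor N/2\rfloor$ and $L=1$. Let $q_0,q_1$ be fixed rationals with $q_1\le2q_0$. For a uniformly random $K$-subset $C$ of $[N]$, let $\mathcal D$ be the law of
$$U=C\cap[m],\qquad V=\{v\in[m]:m+v\in C\}.$$
Suppose the parameters of Algorithm 1 and the horizon $T$ are polynomially bounded and computable in time $\mathrm{poly}(N)$. If a polynomial-time forecaster has $\bar{\mathcal E}=o(ABK^2)$, then a polynomial-time test detects a planted $K$-clique in $G(N,1/2)$ with error probability $o(1)$.

Under Assumption 1, an efficient forecaster therefore pays about $K^2$ for a block that retires at most $K$ players.

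**Lemma 3.** Let $0<q_0<q_1<1$. Put $\kappa_i=\min\{q_i,1-q_i\}$ and $\kappa=\kappa_0\kappa_1$. Consider $A$ blocks of $d$ pairs each. Independently, each block has no active pair with probability $1/2$, and otherwise has one uniformly random active pair. All $Ad$ pairs are played in a fixed order, $L$ times over, with independent outcomes of mean $q_1$ on active pairs and $q_0$ elsewhere. If
$$L-1\le\frac{\kappa Ad}{12S},$$
then every $S$-bit forecaster, from any fixed initial state, has expected total squared error at least $\delta^2AL/8$.

Here each block retires at most two players, and the forecaster pays about $L$ before it can locate the active pair. The last lemma bounds the cost of one team match from above.

**Lemma 4.** Fix $k$ and $z_0$. Consider a team match of size $m\ge2$ that follows an mElo$_{2k}$ model with played logits in $[-z_0,z_0]$. Algorithm 2 has error $O(m\log^{2k+3}m)$ on it.

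We can now state the main results.

**Theorem 1 (time).** Suppose Assumption 1 holds. Fix a rational $\beta\in(0,1]$ and $\epsilon>0$, and let $T=\lfloor n^{1+\beta}\rfloor$. For every polynomial-time forecaster and infinitely many $n$, there is a well-specified mElo$_2$ instance with
$$\mathcal E\ge n^{2/3-\epsilon}\,T^{1/3}.$$
The instance is a season of team size $\lfloor n^{2\beta/3}\rfloor$, no pair meets twice, and every $p_t^*$ lies in $[1/2,3/4]$. The same lower bound holds for Elo with luck and for noisy orders, for rational $\gamma\in[1/3,1/2)$.

**Theorem 2 (memory).** Let $6\le n\le S\le\sqrt{nT}$, and define
$$\Phi=\min\left\{\frac{n^{4/3}T^{1/3}}{S^{2/3}},\ \frac{n^{5/2}}{S}\right\}.$$
The following hold for every $S$-bit forecaster.

(a) There is a well-specified mElo$_2$ instance with $\mathcal E=\Omega(\Phi)$ and every $p_t^*\in[1/2,3/4]$. The same lower bound holds for Elo with luck and for noisy orders, for every fixed $\gamma\in(0,1/2)$.

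(b) Under Brier loss, some sequence of pairs and outcomes forces expected regret $\Omega(\Phi)$ even against mElo$_2$ models whose parameters have magnitude $O(n^2\log n)$.

**Theorem 3 (matching upper bound).** Fix $k\ge1$ and $z_0$. On every well-specified mElo$_{2k}$ season of team size $m\ge2$ with played logits in $[-z_0,z_0]$, Algorithm 2 has
$$\mathbb E R(T)=O\Big(\frac Tm\log^{2k+3}m+n\log(nT)\Big).$$

For the team size in Theorem 1, $T/m=\Theta(n^{2/3}T^{1/3})$. Under Assumption 1, Theorems 1 and 3 therefore determine the polynomial-time exponent on these seasons. Since mElo$_{2k}$ contains mElo$_2$, the lower bounds hold for every $k\ge1$.

At $T=n^2$, Theorem 2 shows that regret $\tilde O(n)$ requires $\tilde\Omega(n^{3/2})$ bits. At $T=n^{5/2}$, it shows that $\tilde O(n)$ bits force regret $\tilde\Omega(n^{3/2})$.

For noisy orders, the bounds also apply to a learner that only names a winner. Its choice can be read as the forecast $\gamma$ or $1-\gamma$, and then $\mathcal E/\delta^2$ is the expected number of times it names the weaker player. Without noise, $O(n\log^2 n)$ bits suffice for $O(n\log n)$ mistakes: store the mistaken pairs and follow the majority of the orders consistent with them.

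## 5 Discussions

The near-linear regret that is efficiently attainable for Elo does not survive the addition of one cyclic component, or of a constant probability of an upset. In both cases it remains statistically possible. It is impossible with near-linear memory and, under Assumption 1 and for the noise levels in Theorem 1, in polynomial time.

The results have two limitations. Firstly, the mElo instances in Theorems 1 and 2(a) use exponentially large and small features, although every played match is close to even. They do not cover mElo models in which all $n^2$ logits are bounded by a constant. The instances for Elo with luck and for Theorem 2(b) have polynomially bounded parameters, and noisy orders have no scale parameter.

Secondly, we do not determine the optimal exponents on arbitrary schedules. For noisy orders, the polynomial-time error lies between roughly $n^{2/3}T^{1/3}$ and $\tilde O(\sqrt{nT})$. The memory needed for near-optimal regret lies between $\tilde\Omega(n^{3/2})$ and $\tilde O(n^2)$.

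## Appendix: Proofs

### A.1 Proof of Proposition 1

We use Warren's theorem in the following form (Warren 1968; Alon 1995). Any $M\ge D$ real polynomials of degree at most $2$ in $D$ variables realize at most $(16eM/D)^D$ sign vectors in $\{-,0,+\}^M$.

The model has $D=n(2k+1)$ parameters. For each ordered pair $(x,y)$ and each $i\in[T-1]$, consider the polynomial
$$r_x-r_y+c_x^\top\Omega c_y-\sigma^{-1}(i/T).$$
After padding the list to length at least $D$, we find that these polynomials realize $\exp(O(nk\log(nT)))$ sign vectors.

A sign vector determines, for every pair, an index $i\in[T]$ with $(i-1)/T\le P_{xy}\le i/T$. Associate with it the expert that predicts $\tilde P_{xy}=i/(T+1)$. Then
$$P_{xy}\le(1+1/T)\tilde P_{xy},\qquad 1-P_{xy}\le(1+1/T)(1-\tilde P_{xy}).$$
So the expert's total log loss exceeds that of the model by at most $1$. The Bayesian mixture with a uniform prior exceeds the best expert's loss by at most the logarithm of the number of experts. This proves the mElo bound.

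The same argument applies to Elo with luck, because its link is increasing. For noisy orders, mix over the $n!$ orders. In each case the posterior depends only on the pairwise win counts, which take $O(n^2\log T)$ bits. ∎

### A.2 Proofs of Lemmas

**Proof of Lemma 1.** Algorithm 1 uses $2m(2A+B)\le6mA\le n$ players. Each group appears in at most $B$ blocks and loses at most $K$ players in each. Since $BK\le m$, it can always supply a team. Players outside the groups receive arbitrary parameters.

Fix all the sets $(U,V)$. This fixes the schedule. Let $s_x$ be the stage in which player $x$ retires, with $s_x=B+1$ if $x$ never retires. Define heights
$$h_x=2a+s_x\quad\text{for $x$ in home group $a$},\qquad h_y=2b-s_y\quad\text{for $y$ in away group $b$}.$$
Suppose $x$ meets $y$ in stage $s$. Then $b=a+s$, and neither player has retired earlier. Hence
$$g_{xy}:=h_x-h_y=(s_x-s)+(s_y-s)\tag{1}$$
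is a nonnegative integer. It is zero exactly when both players retire in stage $s$, that is, exactly when the pair is active.

Put $\lambda=\delta^2/(48T^2)$. In each class we give a model with $|p_t^*-\bar p_t|\le\lambda$ for all $t$. Below, $x$ is a home player and $y$ is an away player.

- *mElo$_2$.* Take $r=0$, $c_x=(\lambda^{h_x}\ln3,\,0)$ and $c_y=(0,\,\lambda^{-h_y})$. The logit of $(x,y)$ is $\lambda^{h_x-h_y}\ln3$, so these logits form a rank-one matrix. By (1), the winning probability is $3/4$ on active pairs. On all other played pairs it lies between $1/2$ and $1/2+\lambda$.
- *Elo with luck.* Take $r_x=(1-2h_x)\ln(1/\lambda)$ and $r_y=-2h_y\ln(1/\lambda)$. Then $r_x-r_y=(1-2g_{xy})\ln(1/\lambda)$. This equals $\ln(1/\lambda)$ on active pairs and is at most $-\ln(1/\lambda)$ on other played pairs. The claim follows from $\sigma(-\ln(1/\lambda))\le\lambda$.
- *Noisy orders.* Order the players by the preceding ratings, breaking ties arbitrarily. Then $p_t^*=\bar p_t$.

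Couple the model with the conveyor process, using the same randomness for the forecaster, so that all outcomes agree except with probability $\lambda T$. When they agree, the forecasts agree and the two total squared errors differ by at most $2\lambda T$. Otherwise they differ by at most $T$. Their expectations therefore differ by at most $3\lambda T^2=\delta^2/16$.

Finally, some choice of the sets has conditional expected error at least $\bar{\mathcal E}$ in the conveyor process. Its model is the required instance. ∎

**Proof of Lemma 2.** Given a graph on $[N]$, let $X_{uv}$ indicate the edge between $u$ and $m+v$, for $u,v\in[m]$.

Choose one of the $AB$ blocks uniformly. Run the forecaster on Algorithm 1 up to the start of that block, using fresh randomness. The line-up of the chosen block depends only on earlier stages, so it is known. At position $(u,v)$ of this block, obtain the forecast and *flag* the position if the forecast exceeds $q_0+\delta/2$. Then supply a fresh outcome with mean $q_1$ if $X_{uv}=1$, and with mean $2q_0-q_1$ if $X_{uv}=0$. Stop at the end of the block.

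Let $M=\lfloor K^2/10\rfloor$. Report a clique if at least $M$ positions are flagged and at least $3M/4$ of the first $M$ flagged positions have $X_{uv}=1$. This test runs in polynomial time.

*No clique.* Each $X_{uv}$ is a fair bit, independent of everything used to decide whether it is flagged. By the Azuma–Hoeffding inequality, the test reports a clique with probability at most $e^{-M/8}=o(1)$.

*Planted clique.* The clique defines $(U,V)\sim\mathcal D$, independently of the simulated past. Given these sets, $X_{uv}=1$ on $U\times V$, and the other entries are independent fair bits. The supplied outcomes are therefore independent, with mean $q_1$ on $U\times V$ and mean $q_0$ elsewhere. The forecaster thus faces exactly a prefix of the conveyor process. Its expected error on the chosen block is $\bar{\mathcal E}/(AB)=o(K^2)$.

Call a position *wrong* if it is active and unflagged, or inactive and flagged. Each wrong position contributes at least $\delta^2/4$ to the error. By Markov's inequality, there are at most $M/4$ wrong positions with probability $1-o(1)$.

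The sizes $|U|$ and $|V|$ are hypergeometric, with mean $(1/2-o(1))K$ and variance at most $K$. So $|U||V|\ge K^2/5\ge2M$ with probability $1-o(1)$. When both events hold, at least $M$ positions are flagged, and at most $M/4$ of the first $M$ are inactive. The test then reports a clique. ∎

**Proof of Lemma 3.** Fix the forecaster's random string. Let $J_a\in\{0,\dots,d\}$ be the active pair of block $a$, where $0$ means none. Write $J=(J_a)_a$, and $J_{-a}$ for $J$ without coordinate $a$. Let $X_{j,a,e}$ be the outcome of pair $e$ of block $a$ in pass $j$. Let $W_j$ be the state after pass $j$, and let $H_j=(W_0,\dots,W_j)$.

*Step 1: the information budget.* Define
$$I_{j,a,e}=I(X_{j,a,e};W_j\mid H_{j-1},J).$$
Given $(H_{j-1},J)$, the outcomes of pass $j$ are independent. Mutual information is superadditive over independent coordinates, and $W_j$ has entropy at most $S\ln2$. Hence
$$\sum_{a,e}I_{j,a,e}\le S\ln2.\tag{2}$$

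*Step 2: one pair in one pass.* Let $\mathbb P_{a,e}$ denote the law conditional on $J_a=e$. Fix $a$, an index $e\ge1$, and values of $J_{-a}$ and $H_{j-1}$. For $i\in\{0,1\}$, let $\nu_i$ be the law of $W_j$ given $X_{j,a,e}=i$. This law is the same under $\mathbb P_{a,0}$ and $\mathbb P_{a,e}$, because all other outcomes of the pass have the same distribution. The conditional laws of $W_j$ under the two hypotheses are
$$\mu=(1-q_0)\nu_0+q_0\nu_1,\qquad\mu'=(1-q_1)\nu_0+q_1\nu_1.$$

Write $\mathrm h^2(\nu,\nu')=\sum_w\big(\sqrt{\nu(w)}-\sqrt{\nu'(w)}\big)^2$, and recall that $\mathrm h^2\le\mathrm{KL}\le\chi^2$. Since $\delta\le1$ and $\mu'\ge\kappa_1(\nu_0+\nu_1)$,
$$\mathrm{KL}(\mu\|\mu')\le\frac1{\kappa_1}\sum_w\frac{(\nu_1(w)-\nu_0(w))^2}{\nu_0(w)+\nu_1(w)}\le\frac2{\kappa_1}\,\mathrm h^2(\nu_0,\nu_1).$$
The triangle inequality for $\mathrm h$ gives
$$\mathrm h^2(\nu_0,\nu_1)\le2\,\mathrm{KL}(\nu_0\|\mu)+2\,\mathrm{KL}(\nu_1\|\mu)\le\frac2{\kappa_0}\Big[(1-q_0)\mathrm{KL}(\nu_0\|\mu)+q_0\mathrm{KL}(\nu_1\|\mu)\Big].$$
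The bracket is the mutual information between $X_{j,a,e}$ and $W_j$ under $\mathbb P_{a,0}$, at the fixed values of $J_{-a}$ and $H_{j-1}$. Since $\mathbb P(J_a=0)=1/2$, its average under $\mathbb P_{a,0}$ is at most $2I_{j,a,e}$. Therefore
$$\mathbb E_{a,0}\,\mathrm{KL}(\mu\|\mu')\le\frac8\kappa\,I_{j,a,e}.\tag{3}$$

*Step 3: all passes.* Consider the laws of $(J_{-a},H_{L-1})$ under $\mathbb P_{a,0}$ and $\mathbb P_{a,e}$. Let $D_{a,e}$ be their KL divergence, in that order, and let $\Delta_{a,e}$ be their total variation distance. The chain rule, (3) and (2) give
$$\sum_{a,e}D_{a,e}\le\frac{8\ln2}{\kappa}(L-1)S\le\frac{Ad}2.$$
By the inequalities of Pinsker and Jensen,
$$\frac1{Ad}\sum_{a,e}\Delta_{a,e}\le\frac12.\tag{4}$$

*Step 4: the forecasts.* The forecast $p$ at position $(j,a,e)$ is a function of $W_{j-1}$ and the earlier outcomes of pass $j$. These outcomes exclude $X_{j,a,e}$. Given $(J_{-a},H_{j-1})$, they therefore have the same law under both hypotheses. So the two laws of $p$ are within total variation distance $\Delta_{a,e}$. Since $(p-q_0)^2+(p-q_1)^2\ge\delta^2/2$ for every $p$,
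$$\mathbb E_{a,0}(p-q_0)^2+\mathbb E_{a,e}(p-q_1)^2\ge\frac{\delta^2}2(1-\Delta_{a,e}).$$
The disjoint events $J_a=0$ and $J_a=e$ each have probability at least $1/(2d)$. The expected error at this position is thus at least $\delta^2(1-\Delta_{a,e})/(4d)$. Summing over $j,a,e$ and using (4) gives $\delta^2AL/8$. ∎

**Proof of Lemma 4.** Let $P$ and $Y$ be the $m\times m$ matrices of probabilities and outcomes. For any such matrix, a subscript $u$ denotes row $u$ as a column vector, and a subscript $<u$ denotes the submatrix of earlier rows.

*Step 1: a low-rank approximation.* The logit matrix has rank at most $2k+2$. The function $\sigma$ is analytic in a strip around the real axis. By Bernstein's approximation theorem, a polynomial of degree $g=O(\log m)$ approximates it within $1/m$ on $[-z_0,z_0]$. Applying this polynomial entrywise to the logits gives a matrix $Q$ with $\|P-Q\|_F\le1$. Expanding in monomials of the row factors shows that
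$$\operatorname{rank}Q\le\rho:=\binom{g+2k+2}{2k+2}=O(\log^{2k+2}m).$$

For unit vectors $a,b$, Hoeffding's inequality gives $\mathbb P(a^\top(Y-P)b>2\sqrt m)\le e^{-8m}$. A union bound over two $1/4$-nets, each of size at most $9^m$, gives $\|Y-P\|\le4\sqrt m$ except with probability $e^{-m}$. Thus the event
$$\mathcal G=\{\|Y-Q\|\le\tau\}$$
has probability at least $1-e^{-m}$.

*Step 2: one row.* For outcomes in $[0,1]$, the unclipped forecasts satisfy, for every $\theta$ (Vovk 2001),
$$\sum_v(\hat p_{uv}-Y_{uv})^2\le\sum_v(\theta^\top\phi_v-Y_{uv})^2+\|\theta\|^2+\ln\det\Big(I+\sum_v\phi_v\phi_v^\top\Big).$$
Let $d_u$ be the number of columns of $F_u$, and let $\Pi_u=I-F_uF_u^\top$. Choose $\theta=F_u^\top P_u/\sqrt m$, which has norm at most $1$. Take expectations given $Y_{<u}$. The outcome variances cancel on the two sides, leaving
$$\mathbb E\Big[\sum_v(\hat p_{uv}-P_{uv})^2\ \Big|\ Y_{<u}\Big]\le\|\Pi_uP_u\|^2+1+d_u\ln(1+m).\tag{5}$$
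Clipping can only decrease the left side.

*Step 3: all rows.* On $\mathcal G$, Weyl's inequality gives $d_u\le\rho$. The definition of $F_u$ gives $\|Y_{<u}\Pi_u\|\le\tau$, so $\|Q_{<u}\Pi_u\|\le2\tau$. Put $\Sigma_u=\tau^2I+Q_{<u}^\top Q_{<u}$. Then
$$\|\Pi_uQ_u\|^2\le\|\Pi_u\Sigma_u\Pi_u\|\;Q_u^\top\Sigma_u^{-1}Q_u\le5\tau^2\,Q_u^\top\Sigma_u^{-1}Q_u.$$

Since $\|Q_u\|^2\le4m\le\tau^2$, each $Q_u^\top\Sigma_u^{-1}Q_u$ is at most $1$. We now use the elliptical potential argument (Abbasi-Yadkori, Pál, and Szepesvári 2011). The inequality $z\le2\ln(1+z)$ on $[0,1]$ and the matrix determinant lemma give
$$\sum_uQ_u^\top\Sigma_u^{-1}Q_u\le2\ln\det(I+Q^\top Q/\tau^2)\le2\rho\ln(1+m).$$
Consequently, on $\mathcal G$,
$$\sum_u\|\Pi_uP_u\|^2\le2\sum_u\|\Pi_uQ_u\|^2+2\|P-Q\|_F^2\le500\,m\rho\ln(1+m)+2.$$

The right sides of (5) therefore sum to $O(m\rho\log m)$ on $\mathcal G$. They always sum to $O(m^2\log m)$, so the complement of $\mathcal G$ contributes $O(1)$ in expectation. ∎

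### A.3 Proofs of Theorems

**Proof of Theorem 1.** By decreasing $\epsilon$, we may assume it is rational and below $1/2$. Suppose a polynomial-time forecaster has $\mathcal E<n^{1+\beta/3-\epsilon}$ on all the stated instances, for all large $n$. We contradict Assumption 1 with $\eta=\epsilon/2$.

Given a large $N$, put $m=\lfloor N/2\rfloor$ and $K=\lceil N^{1/2-\eta}\rceil$. Let $n$ be the least integer with $\lfloor n^{2\beta/3}\rfloor=m$. It exists because consecutive values of $n^{2\beta/3}$ differ by less than $1$, and it is polynomial in $N$. Take
$$A=\Big\lfloor\frac n{6m}\Big\rfloor,\qquad B=\Big\lfloor\frac{\sqrt m}6\Big\rfloor,\qquad L=1,$$
with $\mathcal D$ as in Lemma 2.

Since $m^{3/2}\le n^\beta\le n$, we have $B\le A$ and $ABm^2\le nm^{3/2}/36\le T$. Also $BK\le m$ for large $N$. The schedule is a season of team size $m$. No pair meets twice, because any two groups meet at most once.

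Lemma 1 gives $\bar{\mathcal E}\le n^{1+\beta/3-\epsilon}+1$. On the other hand,
$$ABK^2=\Theta\big(n\,m^{1/2-\epsilon}\big)=\Theta\big(n^{1+\beta/3-2\beta\epsilon/3}\big).$$
Thus $\bar{\mathcal E}=o(ABK^2)$. The condition $q_1\le2q_0$ holds for mElo, and it holds for the other classes when $\gamma\ge1/3$. Lemma 2 now contradicts Assumption 1. ∎

**Proof of Theorem 2.** The hypotheses imply $T\ge n$. Set
$$m=\Big\lfloor\min\Big\{(TS/n^2)^{1/3},\ \sqrt{n/6}\Big\}\Big\rfloor\ge1.$$
Then $n^2m^3/S\le T$. Because $S\le\sqrt{nT}$, we also have $nm^2\le T$. Rounding down loses at most a factor of two in $m$. These facts give
$$\frac n6\,m^2\Big(1+\frac{nm}S\Big)\le T,\qquad\frac{n^2m}S\ge\frac\Phi5.\tag{6}$$

*(a)* Run Algorithm 1 with
$$A=\Big\lfloor\frac n{6m}\Big\rfloor,\qquad B=m,\qquad K=1,\qquad L=\Big\lceil\frac{\kappa Am^2}{12S}\Big\rceil.$$
Let $\mathcal D$ return two empty sets with probability $1/2$, and two independent uniform singletons otherwise. Since $m^2\le n/6$, we have $A\ge B$ and $A\ge n/(12m)$. Also $AB\le n/6$ and $L\le1+nm/S$, so (6) bounds the length by $T$.

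Condition on the forecaster's random string and on everything before a given stage. This fixes its state and the line-ups of that stage. The stage is then the experiment of Lemma 3 with $d=m^2$. Summing over stages gives $\bar{\mathcal E}\ge\delta^2ABL/8$. By Lemma 1 and (6), some well-specified instance has
$$\mathcal E\ge\frac{\delta^2ABL}{16}\ge\frac{\delta^2\kappa A^2m^3}{192\,S}=\Omega\Big(\frac{n^2m}S\Big)=\Omega(\Phi).$$

*(b)* Take $A=\lfloor n/6\rfloor$ home players, and $d=m^2$ away players labelled $1,\dots,d$. The $d$ pairs involving one home player form a block. Apply Lemma 3 with
$$q_0=\frac1{32m},\qquad q_1=\frac12,\qquad L=\Big\lceil\frac{Am}{768\,S}\Big\rceil.$$
Here $\kappa=1/(64m)$, so its hypothesis holds. The length $AdL$ is at most $T$ by (6). The forecaster's expected Brier loss exceeds that of the true probabilities by at least $\delta^2AL/8\ge AL/40$.

Let $J_x\in\{0,\dots,d\}$ be the active opponent of home player $x$, and let $\Lambda=\ln(32m)$. Consider the mElo$_2$ model
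$$r_x=-\Lambda J_x^2,\quad c_x=(2\Lambda J_x,\,0),\qquad r_y=\Lambda y^2,\quad c_y=(0,\,y).$$
Its parameters have magnitude $O(n^2\log n)$, and its logit on $(x,y)$ is $-\Lambda(J_x-y)^2$. It predicts $1/2$ on active pairs and a value in $[0,q_0]$ elsewhere. Its expected Brier loss therefore exceeds that of the true probabilities by at most $q_0^2AdL=AL/1024$.

The expected regret is at least $AL/50=\Omega(n^2m/S)=\Omega(\Phi)$. The outcomes are independent of the forecaster's random string, so some fixed outcome sequence attains this bound. ∎

**Proof of Theorem 3.** There are at most $T/m^2$ team matches, so Lemma 4 gives $\mathcal E=O((T/m)\log^{2k+3}m)$. The forecasts are bounded away from $0$ and $1$, and
$$\mathrm{KL}\big(\mathrm{Bern}(p^*)\,\|\,\mathrm{Bern}(p)\big)\le\frac{(p-p^*)^2}{p(1-p)}.$$
So the expected log loss of Algorithm 2 exceeds that of the true model by $O(\mathcal E)$.

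The true model has expected loss no larger than that of the forecaster in Proposition 1. That forecaster exceeds the best model in hindsight by $O(n\log(nT))$. Adding the two bounds proves the theorem. ∎
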